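\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\simplex}{\Delta^{n-1}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IF}{\mathrm{IF}}

\begin{document}

\title{Levi-Civita-Fr\'echet Estimators without Curvature Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Levi-Civita-Fr\'echet estimator minimizes squared geodesic distance over a model in the probability simplex. Its known guarantees of uniqueness and bounded influence rest on curvature bounds and concern the unconstrained problem. We remove both restrictions for a class of convex potentials that contains the density-power potentials of exponent $0<\beta\le1$, whose curvature is unbounded for $\beta<1$. In this class the squared distance remains convex in the mixture coordinates after $4\beta/(1+\beta)$ times the potential is subtracted. Consequently every law on the closed simplex has a unique fit on every closed convex model, the excess risk dominates $\beta$ times the squared distance to the fit, and the influence of an observation is at most $(1+\beta)/(2\beta)$ times its distance. These three constants are optimal and do not depend on the law, the model or the number of categories. Within the density-power family, uniqueness for all interior samples in all dimensions holds exactly when $0\le\beta\le1$. It fails for the square-root generator from thirty categories on.
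\end{abstract}

\section{Introduction}\label{sec:intro}

We study the estimation of a representative point from data in the probability simplex
\[
\simplex=\Bigl\{p\in\R^n:\ p_i>0,\ \sum_{i=1}^np_i=1\Bigr\}
\]
or in its closure, where categorical observations sit at the vertices $e_1,\dots,e_n$. A convex potential $\psi$ equips the simplex with a Bregman divergence $D_\psi$, a Riemannian metric $g=\nabla^2\psi$ and a geodesic distance $d$. Minimizing the divergence over a model leads to the estimators of Eguchi, Komori and Ohara \cite{eko}. Navas \cite{navas} recently placed next to them the \emph{Levi-Civita-Fr\'echet} (LCF) estimator, which minimizes the mean of $d^2$.

The theory of that estimator in \cite[\S\S3.4, 3.6.3]{navas} has three parts. A minimizer exists if the metric completion is compact. On the saturated model, that is, the whole simplex, it is unique for the Fisher-Rao metric and for the flat log-ratio metrics. Its influence function satisfies
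\begin{equation}\label{eq:old}
\|\IF(x)\|_g\le\frac{2\,d(q_*,x)}{\lambda_{\min}(H)},
\end{equation}
where $H$ is the Hessian of the risk at the fit $q_*$ and depends on the law. Global uniqueness is left undecided for the square-root generator, the example of nonconstant curvature treated there, and no uniqueness result is given for the moment-constraint models. The sequel \cite[Thm.~4.6]{navas2} extends the Fisher-Rao result to all laws on the open simplex, with a sensitivity bound that still depends on the law.

The general theory of Fr\'echet means also proceeds through curvature. Nonpositive curvature gives uniqueness and a variance inequality \cite{sturm}. Under an upper bound $K>0$, uniqueness holds for data in a ball of radius below $\pi/(2\sqrt K)$, subject to an injectivity condition; see \cite{afsari,yokota}, following \cite{karcher,kendall}. The strongest quantitative results that we know are due to Sch\"otz \cite{schotz} and to Boukhateb, Brunel and Stromme \cite{bbs}, who obtain variance inequalities, stability and $1/N$ rates in this whole range of radii. In nonnegative curvature, Le Gouic, Paris, Rigollet and Stromme \cite{lprs} obtain such rates when geodesics can be extended beyond the data. For separable potentials on a product of intervals the metric is flat and the mean is explicit \cite{ggn}, but the constraint $\sum_ip_i=1$ destroys flatness. None of these results covers all samples for the density-power metrics between Fisher-Rao and Euclid, whose curvature has no upper bound.

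Our main contribution is a theory of the LCF estimator in which curvature plays no part. Its starting point comes from dynamic optimal transport: an action that is jointly convex in position and velocity gives a cost that is convex under linear interpolation (Benamou and Brenier \cite{bb}; Dolbeault, Nazaret and Savar\'e \cite[Thm.~5.11]{dns}). Convexity alone gives neither a unique fit nor a bound on its influence. The new step uses the symmetry of the third and fourth derivatives of a potential to show that the squared distance is \emph{more convex than a fixed multiple of the potential} (Theorem~\ref{thm:convex}). From this we obtain uniqueness, a Pythagorean inequality, contamination bounds and finite-sample rates, for every law and every closed convex model (Theorem~\ref{thm:main}). The constants in the Pythagorean and contamination bounds are optimal (Theorem~\ref{thm:sharp}). A second contribution determines exactly which density-power metrics have unique fits (Theorem~\ref{thm:range}) and shows that global uniqueness is false for the square-root generator in high dimension (Proposition~\ref{prop:sqrt}).

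Section~\ref{sec:geometry} introduces the class of potentials and proves the convexity theorem. Section~\ref{sec:estimation} derives the statistical results. Section~\ref{sec:applications} compares the individual geometries and ends with an outlook. Proofs not given in the text are in the appendix indicated with each statement.

\section{Convex potentials and their distances}\label{sec:geometry}

\subsection{The order of a potential}

Let $\Omega$ be a bounded open convex subset of a finite-dimensional affine space with direction space $V$. The main case is $\Omega=\simplex$, with $V=\{v:\sum_iv_i=0\}$. Throughout, \emph{convex} refers to this affine structure, which on the simplex is that of the mixture connection. A \emph{potential} is a smooth $\psi:\Omega\to\R$ whose Hessian is positive definite on $V$. We write
\[
|v|_p^2=g_p(v,v)=\nabla^2\psi(p)(v,v),\qquad
D_\psi[q:p]=\psi(q)-\psi(p)-\nabla\psi(p)\cdot(q-p).
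\]
By Jensen's inequality and reparametrization to constant speed, for every $r\ge1$,
\begin{equation}\label{eq:action}
d(p,q)^r=\inf_\gamma\int_0^1|\dot\gamma(t)|_{\gamma(t)}^r\,dt,
\end{equation}
where $\gamma$ runs over the piecewise smooth paths in $\Omega$ from $p$ to $q$. For $r=2$ the integral is called the energy of $\gamma$.

\begin{definition}[Order]\label{def:order}
A potential has \emph{order} $\beta\in[0,1]$ if $(p,v)\mapsto|v|_p^{2/(1+\beta)}$ is convex on $\Omega\times V$.
\end{definition}

Order $\beta$ implies every smaller order. Order $0$ is the condition that governs joint convexity of Bregman divergences \cite{bauschke}. The guiding example is the potential $\psi_\beta$ of the density-power divergence \cite{basu}, with metric
\begin{equation}\label{eq:power}
g^\beta_p(v,v)=\sum_{i=1}^np_i^{\beta-1}v_i^2.
\end{equation}
For $\beta>0$ one may take $\psi_\beta(p)=\sum_ip_i^{1+\beta}/(\beta(1+\beta))$. The metric is defined for all real $\beta$. It is Euclidean at $\beta=1$, Fisher-Rao at $\beta=0$, and the Hessian of the logarithmic barrier at $\beta=-1$.

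\begin{proposition}[Potentials of order $\beta$; Appendix~\ref{app:order}]\label{prop:order}
Let $0\le\beta\le1$.
\begin{enumerate}
\item[(a)] A potential has order $\beta$ if and only if $d^{2/(1+\beta)}$ is convex on $\Omega\times\Omega$.
\item[(b)] Sums of potentials of order $\beta$ have order $\beta$.
\item[(c)] A potential on $\simplex$ with $|v|_p^2=\sum_i\mu_i(p_i)^{\beta-1}v_i^2$, where the $\mu_i$ are positive and concave, has order $\beta$. In particular $\psi_\beta$ has order $\beta$.
\item[(d)] For $\beta>0$, the potential $\Tr\rho^{1+\beta}/(\beta(1+\beta))$ on the positive definite matrices of trace one has order $\beta$.
\end{enumerate}
\end{proposition}

The order imposes no bound on curvature. For $n\ge3$, the sectional curvatures of $g^\beta$ at the barycenter equal $(1-\beta)^2n^\beta/4$. If $0<\beta<1$, their supremum over the simplex is $+\infty$ for each such $n$ (Appendix~\ref{app:chart}).

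\subsection{The boundary and the divergence}

The order does control the boundary. In particular it implies the compactness that the existence result of \cite{navas} assumes.

\begin{lemma}[Completion and comparison; Appendix~\ref{app:boundary}]\label{lem:boundary}
Let $\psi$ have order $\beta\in(0,1]$. Then $d$ extends to a metric on $\Ob$ that induces the usual topology, and $\psi$, $\nabla\psi$ and $D_\psi$ extend continuously. For $p,q\in\Ob$,
\begin{equation}\label{eq:compare}
D_\psi[q:p]\ge\frac{1+\beta}{4}\,d(p,q)^2,\qquad
D_\psi[q:p]+D_\psi[p:q]\ge d(p,q)^2.
\end{equation}
\end{lemma}

For earlier comparisons between a Bregman divergence and its distance, in the flat case, see Gzyl \cite{gzyl}.

\subsection{Convexity of the squared distance relative to the potential}

For $0<\beta\le1$ put
\begin{equation}\label{eq:constants}
c_\beta=\frac{4\beta}{1+\beta},\qquad A_\beta=\frac{2}{c_\beta}=\frac{1+\beta}{2\beta}\le\frac1\beta.
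\end{equation}

\begin{theorem}[Relative convexity]\label{thm:convex}
Let $\psi$ have order $\beta\in(0,1]$. For every $x\in\Ob$, the function
\[
q\longmapsto d(q,x)^2-c_\beta\,\psi(q)
\]
is convex on $\Ob$.
\end{theorem}

In the terminology of Lu, Freund and Nesterov \cite{lfn}, the LCF loss is $c_\beta$-strongly convex relative to its own generator.

\begin{proof}
Fix $p\in\Omega$ and $v,w,z\in V$. Direct differentiation gives
\[
\frac{d^2}{d\sigma^2}\Big|_{\sigma=0}|v+\sigma w|^2_{p+\sigma z}
=2|w|_p^2+4\nabla^3\psi(p)(z,v,w)+\nabla^4\psi(p)(z,z,v,v).
\]
The right side is symmetric in $z$ and $v$. Hence it also equals $L''(0)$, where $L(\tau)=|z+\tau w|^2_{p+\tau v}$. By Definition~\ref{def:order}, $L^{1/(1+\beta)}$ is convex. For $z\ne0$ this gives $LL''\ge\frac{\beta}{1+\beta}(L')^2$ at $\tau=0$, that is,
\begin{equation}\label{eq:exchange}
\frac{d^2}{d\sigma^2}\Big|_{\sigma=0}|v+\sigma w|^2_{p+\sigma z}
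\ \ge\ c_\beta\Bigl(\frac{d}{d\tau}\Big|_{\tau=0}|z+\tau w|_{p+\tau v}\Bigr)^2.
\end{equation}
For $z=0$ the left side is $2|w|_p^2\ge0$.

Now let $x,q_0,q_1\in\Omega$, and let $\gamma_0,\gamma_1$ be piecewise smooth paths in $\Omega$ from $x$ to $q_0$ and to $q_1$. For $s\in[0,1]$ set
\[
z=\gamma_1-\gamma_0,\qquad \gamma_s=\gamma_0+sz,\qquad q_s=\gamma_s(1),\qquad
E(s)=\int_0^1|\dot\gamma_s|^2_{\gamma_s}\,dt.
\]
The paths $\gamma_s$ stay in one compact subset of $\Omega$, so $E$ may be differentiated under the integral. For fixed $s$, the function $y(t)=|z(t)|_{\gamma_s(t)}$ is Lipschitz, with $y(0)=0$ and $y(1)=|q_1-q_0|_{q_s}$.

Apply \eqref{eq:exchange} with $p=\gamma_s(t)$, $v=\dot\gamma_s(t)$, $z=z(t)$ and $w=\dot z(t)$. Where $z(t)\ne0$, its right side is $c_\beta\dot y(t)^2$. On the set where $z(t)=0$ we have $\dot y=0$ almost everywhere. Therefore
\[
E''(s)\ge c_\beta\int_0^1\dot y^2\,dt\ge c_\beta\,y(1)^2=c_\beta\frac{d^2}{ds^2}\psi(q_s).
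\]
Thus $E(s)-c_\beta\psi(q_s)$ is convex in $s$. Since $d(q_s,x)^2\le E(s)$,
\[
d(q_s,x)^2-c_\beta\psi(q_s)\le(1-s)\bigl(E(0)-c_\beta\psi(q_0)\bigr)+s\bigl(E(1)-c_\beta\psi(q_1)\bigr).
\]
Taking the infimum over $\gamma_0$ and $\gamma_1$ proves the claim for interior points. The continuity in Lemma~\ref{lem:boundary} extends it to $\Ob$.
\end{proof}

\section{Estimation on convex models}\label{sec:estimation}

\subsection{The estimation problem}

A \emph{convex model} is a nonempty closed convex set $M\subseteq\Ob$. This includes the saturated model $\Ob$ and the closed moment surfaces $\{p:\E_p[t]=\tau\}$ of \cite{navas}. It also includes order restrictions and bounds on individual shares. For a Borel probability measure $F$ on $\Ob$, the risk and the fit are
\[
R_F(q)=\E_F\,d(q,X)^2,\qquad T(F)=\arg\min_{q\in M}R_F(q).
\]
The LCF estimator $\hat q_N$ is the fit of the empirical law of $N$ observations. The data need not lie in $M$. We write $\diam$ for the diameter of $(\Ob,d)$, and $\|F-G\|_{\mathrm{TV}}=\sup_B|F(B)-G(B)|$.

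\subsection{Uniqueness, influence and finite-sample error}

\begin{theorem}[The LCF principle without curvature bounds]\label{thm:main}
Let $\psi$ have order $\beta\in(0,1]$, let $M$ be a convex model, and let $F,G$ be any laws on $\Ob$.
\begin{enumerate}
\item[(i)] \emph{Existence and uniqueness.} The risk $R_F$ has exactly one minimizer $T(F)$ on $M$ and no other local minimizer there.
\item[(ii)] \emph{Pythagorean inequality.} For every $q\in M$,
\begin{equation}\label{eq:pyth}
R_F(q)-R_F(T(F))\ \ge\ c_\beta\,D_\psi[q:T(F)]\ \ge\ \beta\,d(q,T(F))^2.
\end{equation}
\item[(iii)] \emph{Contamination.} For $0\le\varepsilon<1$,
\begin{equation}\label{eq:contam}
d\bigl(T((1-\varepsilon)F+\varepsilon G),\,T(F)\bigr)\le A_\beta\,\frac{\varepsilon}{1-\varepsilon}\,\E_G\,d(T(F),X).
\end{equation}
Moreover, $d(T(F),T(G))\le2A_\beta\diam\|F-G\|_{\mathrm{TV}}$.
\item[(iv)] \emph{Finite samples.} Let the observations be independent with law $F$, and put $\sigma^2=R_F(T(F))$. For every $N\ge1$,
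\begin{equation}\label{eq:rate}
\E\,d(\hat q_N,T(F))^2\le\frac{8\sigma^2}{\beta^2N}.
\end{equation}
For $0<\alpha<1$, with probability at least $1-\alpha$,
\[
d(\hat q_N,T(F))\le\frac{\sqrt8\,\sigma+\diam\sqrt{2\log(1/\alpha)}}{\beta\sqrt N}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:boundary}, $R_F$ is continuous on the compact set $M$. By Theorem~\ref{thm:convex}, $S=R_F-c_\beta\psi$ is convex. By \eqref{eq:compare}, $D_\psi$ is positive off the diagonal, so $\psi$ is strictly convex on $\Ob$. Hence $R_F$ is strictly convex, and (i) follows.

(ii) Put $p=T(F)$ and $p_t=p+t(q-p)\in M$. For $0<t\le1$,
\[
0\le R_F(p_t)-R_F(p)\le c_\beta\bigl(\psi(p_t)-\psi(p)\bigr)+t\bigl(S(q)-S(p)\bigr).
\]
The identity $\psi(p_t)-\psi(p)=\int_0^t\nabla\psi(p_\tau)\cdot(q-p)\,d\tau$ holds on $\Ob$ by continuity. Dividing by $t$ and letting $t\downarrow0$ therefore gives $S(q)-S(p)\ge-c_\beta\nabla\psi(p)\cdot(q-p)$. This is the first inequality in \eqref{eq:pyth}. The second is \eqref{eq:compare}.

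(iii) Let $p=T(F)$ and $q=T((1-\varepsilon)F+\varepsilon G)$. Write $\Delta_F=R_F(q)-R_F(p)$, and likewise $\Delta_G$. Applying (ii) to the two laws gives
\[
\Delta_F\ge c_\beta D_\psi[q:p],\qquad
-(1-\varepsilon)\Delta_F-\varepsilon\Delta_G\ge c_\beta D_\psi[p:q].
\]
With the second inequality in \eqref{eq:compare}, these imply $-\varepsilon\Delta_G\ge c_\beta(1-\varepsilon)d(p,q)^2$. On the other hand,
\[
d(p,x)^2-d(q,x)^2\le2d(p,x)\bigl(d(p,x)-d(q,x)\bigr)\le2d(p,x)\,d(p,q),
\]
so $-\Delta_G\le2d(p,q)\,\E_G\,d(p,X)$. This proves \eqref{eq:contam}. If instead $q=T(G)$, adding the two instances of (ii) gives
\[
c_\beta d(p,q)^2\le\int\bigl(d(q,x)^2-d(p,x)^2\bigr)\,(F-G)(dx)\le4\diam\,d(p,q)\,\|F-G\|_{\mathrm{TV}}.
\]

(iv) We use leave-one-out stability \cite{bousquet}, as is done for barycenters under curvature bounds in \cite{brunel,schotz}. Suppose first that $N\ge2A_\beta$. Draw $N+1$ observations, let $\hat q$ be their fit, and let $\hat q_{(k)}$ be the fit with $X_k$ removed. By \eqref{eq:contam} with $\varepsilon=1/(N+1)$, we have $d(\hat q,\hat q_{(k)})\le(A_\beta/N)\,d(\hat q_{(k)},X_k)$. Hence
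\[
d(\hat q,X_k)\ge(1-A_\beta/N)\,d(\hat q_{(k)},X_k).
\]
Since $X_k$ is independent of $\hat q_{(k)}$, and $\hat q$ minimizes the empirical risk,
\[
(1-A_\beta/N)^2\,\E R_F(\hat q_N)\le\E\,\frac1{N+1}\sum_{k=1}^{N+1}d(\hat q,X_k)^2\le\sigma^2.
\]
Now $(1-u)^{-2}\le1+6u$ on $[0,1/2]$. By (ii), $\beta\,\E\,d(\hat q_N,T(F))^2\le6A_\beta\sigma^2/N$, which implies \eqref{eq:rate}.

If $N<2A_\beta$, write $\hat R$ for the empirical risk. Minkowski's inequality gives
\[
d(\hat q_N,T(F))\le\hat R(\hat q_N)^{1/2}+\hat R(T(F))^{1/2}\le2\hat R(T(F))^{1/2}.
\]
The mean squared error is then at most $4\sigma^2$, which is below $8\sigma^2/(\beta^2N)$ because $N<2/\beta$.

Finally, by the total variation bound, replacing one observation changes $d(\hat q_N,T(F))$ by at most $b=2A_\beta\diam/N$. By McDiarmid's inequality \cite{mcdiarmid}, such a function exceeds its mean by more than $b\sqrt{N\log(1/\alpha)/2}$ with probability at most $\alpha$. Together with \eqref{eq:rate} this gives the last claim.
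\end{proof}

Taking $G=\delta_x$ in \eqref{eq:contam} shows that, whenever the influence function exists at an interior fit,
\begin{equation}\label{eq:new}
\|\IF(x)\|_g\le\frac{1+\beta}{2\beta}\,d(T(F),x).
\end{equation}
This is \eqref{eq:old} with the unknown $\lambda_{\min}(H)$ replaced by $c_\beta$. The bound \eqref{eq:contam} itself needs no differentiability, and it covers finite contamination, boundary data and active constraints.

\subsection{Optimality of the constants}

\begin{theorem}[Sharpness; Appendix~\ref{app:sharp}]\label{thm:sharp}
Let $0<\beta<1$ and $\psi=\psi_\beta$.
\begin{enumerate}
\item[(a)] Already for $n=3$ and moment surfaces, $c_\beta$ cannot be increased in the first inequality of \eqref{eq:pyth}, and $A_\beta$ cannot be decreased in \eqref{eq:contam}. In particular $c_\beta$ is optimal in Theorem~\ref{thm:convex}.
\item[(b)] The largest $c$ such that $R_F(q)-R_F(T(F))\ge c\,d(q,T(F))^2$ for all $n$, all laws, all moment surfaces $M$ and all $q\in M$ is $c=\beta$.
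\item[(c)] If only saturated models are admitted in (b), the largest $c$ lies between $\beta$ and $90\pi^2\beta$.
\end{enumerate}
\end{theorem}

\section{Applications: which geometries give a stable estimator}\label{sec:applications}

\subsection{The density-power family}

For $0<\beta\le1$ we have $g^\beta\le g^0$, so the diameter is at most the Fisher-Rao diameter $\pi$. Theorem~\ref{thm:main} bounds the gross-error sensitivity by $\pi(1+\beta)/(2\beta)$ and the mean squared error by $8\pi^2/(\beta^2N)$, whatever the number of categories. The bounds are also free of the dimension for the matrix potential of Proposition~\ref{prop:order}(d), since there \eqref{eq:compare} gives $d(\rho,\omega)^2\le\beta^{-1}\Tr[(\rho^\beta-\omega^\beta)(\rho-\omega)]\le2/\beta$.

The range of exponents cannot be enlarged beyond the Fisher-Rao endpoint. In the next statement, models are closed in the metric completion. This is the closed simplex for $\beta>-1$ and the open simplex for $\beta\le-1$, and in both cases a minimizer always exists (Appendix~\ref{app:chart}).

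\begin{theorem}[The range of uniqueness; Appendix~\ref{app:range}]\label{thm:range}
For the metric $g^\beta$ with $\beta\in\R$, the following are equivalent.
\begin{enumerate}
\item[(a)] $0\le\beta\le1$.
\item[(b)] For all $n$, every interior sample has a unique fit on every convex model.
\item[(c)] For $n=3$, every single interior observation has a unique fit on every moment surface.
\item[(d)] For all $n$, every interior sample has a unique fit on the saturated model.
\end{enumerate}
\end{theorem}

\subsection{The Fisher-Rao endpoint}

At $\beta=0$ uniqueness survives for interior data, now on all convex models, but uniformity is lost. For example, all points of the moment surface $\{q_3=1/2\}$ are at the same distance from $e_3$. On the saturated model, Sch\"otz \cite[Prop.~A.17]{schotz} has shown that the constants must diverge along spherical orthants of growing dimension. For the influence function the growth can be determined up to a bounded term.

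\begin{proposition}[Worst-case Fisher-Rao sensitivity; Appendix~\ref{app:fr}]\label{prop:fr}
On the saturated Fisher-Rao model, let $F$ range over the laws on the closed simplex with a unique and interior fit. Then
\[
2\sqrt{n-1}-3\ \le\ \sup_F\,\sup_x\|\IF(x)\|_g\ \le\ 2\sqrt n+2.
\]
\end{proposition}

Thus any fixed $\beta\in(0,1]$ removes a factor $\sqrt n$ from the worst-case sensitivity, although for $\beta<1$ it makes the curvature unbounded.

\subsection{The square-root generator}

The exponentially concave generator $\log\sum_i\sqrt{p_i}$ has the metric \cite[\S3.4]{navas}
\begin{equation}\label{eq:sqrt}
g_p(v,v)=\frac{1}{4\sum_j\sqrt{p_j}}\sum_i\frac{v_i^2}{p_i^{3/2}}.
\end{equation}
Its completion is compact and its curvature is bounded for each $n$ \cite{navas}. This does not suffice for uniqueness.

\begin{proposition}[Failure of uniqueness; Appendix~\ref{app:sqrt}]\label{prop:sqrt}
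For \eqref{eq:sqrt} and $n\ge30$, the sample $e_1,\dots,e_n$ has more than one fit on the saturated model. So do some interior samples.
\end{proposition}

\subsection{Outlook}

Three questions are not settled here. The first is uniqueness on the saturated square-root model for $3\le n\le29$. The second is uniqueness for interior data under a general potential of order $0$, where Proposition~\ref{prop:order}(a) gives a convex risk but not a strictly convex one. The third is whether total variation in Theorem~\ref{thm:main}(iii) can be replaced by the $1$-Wasserstein distance, as it can under curvature bounds \cite{schotz,bbs}.

\appendix

\section{Proofs for the potentials and their distances}

\subsection{Proof of Proposition~\ref{prop:order}}\label{app:order}

Put $r=2/(1+\beta)\in[1,2]$.

(a) If $|v|_p^r$ is convex, so is the action in \eqref{eq:action}. Interpolating two paths linearly and taking infima shows that $d^r$ is convex; this is the argument of \cite[Thm.~5.11]{dns}. Conversely, $|v|_p^r=\lim_{t\downarrow0}t^{-r}d(p,p+tv)^r$, and convexity passes to pointwise limits.

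(b) Let $L_k\ge0$ be functions such that each $L_k^{1/(1+\beta)}$ is convex. Then $(\sum_kL_k)^{1/(1+\beta)}$ is the $\ell^{1+\beta}$ norm of a vector of nonnegative convex functions, so it is convex.

(c) The function $(\mu,v)\mapsto|v|^r\mu^{1-r}$ on $(0,\infty)\times\R$ is the perspective of $|v|^r$. It is therefore convex, and it is nonincreasing in $\mu$. Hence
\[
\bigl(\mu_i(p_i)^{\beta-1}v_i^2\bigr)^{1/(1+\beta)}=|v_i|^r\mu_i(p_i)^{1-r}
\]
is convex, and the argument for (b) applies to the sum over $i$.

(d) For $0<\beta\le1$, the Bregman divergence of $\Tr\rho^{1+\beta}$ is jointly convex on the cone of positive definite matrices \cite{chen,pitrik}. So $L(\rho,v)=\lim_{t\to0}2t^{-2}D_\psi[\rho+tv:\rho]=|v|_\rho^2$ is convex, for $\rho$ in this cone and $v$ Hermitian. It is also homogeneous of degree $1+\beta$ in $\xi=(\rho,v)$. If $b>L(\xi)^{1/(1+\beta)}$ and $b'>L(\xi')^{1/(1+\beta)}$, then $\xi/b$ and $\xi'/b'$ lie in the convex set $\{L\le1\}$. So does $(\xi+\xi')/(b+b')$. Thus $L^{1/(1+\beta)}$ is subadditive and homogeneous of degree one, hence convex. Now restrict to $\Tr\rho=1$ and $\Tr v=0$. \qed

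\subsection{Proof of Lemma~\ref{lem:boundary}}\label{app:boundary}

Let $p,q\in\Omega$ and $0<t\le1$. Applying Definition~\ref{def:order} to the combination $t(p,v/t)+(1-t)(q,0)$ gives
\begin{equation}\label{eq:scaling}
|v|^2_{tp+(1-t)q}\le t^{\beta-1}|v|_p^2\le t^{-1}|v|_p^2.
\end{equation}

\emph{The completion.} Fix $o\in\Omega$, and put $\varrho=\sup_{p\in\Omega}|p-o|_o$ and $p^t=to+(1-t)p$. Since $\Omega$ is bounded and open, there is $t_0\in(0,1)$ such that every $p\in\Omega$ admits $q\in\Omega$ with $o=t_0p+(1-t_0)q$. By \eqref{eq:scaling}, $|v|_p^2\ge t_0|v|_o^2$. Hence $d(p,q)\ge\sqrt{t_0}\,|p-q|_o$ for all $p,q\in\Omega$.

Again by \eqref{eq:scaling}, the polygon through $p,p^t,q^t,q$ has length at most $4\varrho\sqrt t+t^{-1/2}|p-q|_o$. The choice $t=|p-q|_o/(2\varrho)$ gives $d(p,q)^2\le18\varrho\,|p-q|_o$. These two bounds prove the first assertion.

\emph{The potential.} For $v\in V$, Cauchy-Schwarz and \eqref{eq:scaling} give
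\[
\Bigl|\frac d{dt}\nabla\psi(p^t)\cdot v\Bigr|=|g_{p^t}(o-p,v)|\le t^{\beta-1}\varrho\,|v|_o.
\]
This is integrable at $t=0$, so $\nabla\psi(p^t)\to\nabla\psi(p)$ uniformly in $p$. For fixed $t>0$, the points $p^t$ lie in a compact subset of $\Omega$, so $p\mapsto\nabla\psi(p^t)$ is bounded and uniformly continuous. The same then holds for $\nabla\psi$. Thus $\nabla\psi$, $\psi$ and $D_\psi$ extend continuously.

\emph{The comparison.} By continuity we may take $p,q\in\Omega$. Put $f(t)=|q-p|^2_{p+t(q-p)}$. Taylor's formula and the length of the segment give
\[
D_\psi[q:p]=\int_0^1(1-t)f\,dt,\qquad D_\psi[p:q]=\int_0^1tf\,dt,\qquad d(p,q)\le\int_0^1\sqrt f\,dt.
\]
The second inequality of \eqref{eq:compare} follows from Cauchy-Schwarz.

For the first, put $a=(1+\beta)/2$. By \eqref{eq:scaling}, $b(t)=(1-t)^{2-2a}f(t)$ is nonincreasing. The probability density $2a(1-t)^{2a-1}$ on $[0,1]$ is stochastically smaller than $a(1-t)^{a-1}$. Hence
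\[
d(p,q)^2\le\frac1{a^2}\Bigl(\int_0^1a(1-t)^{a-1}\sqrt b\,dt\Bigr)^2
\le\frac1{a^2}\int_0^1a(1-t)^{a-1}b\,dt
\le\frac1{a^2}\int_0^12a(1-t)^{2a-1}b\,dt.
\]
The last expression is $(2/a)D_\psi[q:p]$. \qed

\subsection{A Euclidean chart for the density-power metrics}\label{app:chart}

Let $\beta\in\R$ and $a=(1+\beta)/2$. Put $h(y)=y^a/a$, or $h(y)=\log y$ if $a=0$, and apply $h$ to vectors coordinatewise. Then $g^\beta$ is the pullback of the Euclidean metric under $h$. Each coordinate is monotone along a segment, so
\begin{equation}\label{eq:chord}
\|h(p)-h(q)\|_2\le d(p,q)\le\|h(p)-h(q)\|_1.
\end{equation}
The completion is therefore the closure of $h(\simplex)$ in $\R^n$. This corresponds to the closed simplex if $\beta>-1$ and to the open simplex otherwise. Its closed bounded sets are compact, so fits of finite samples exist.

For $\beta>-1$, the distance between two points of the closed simplex is at most the length of the segment joining them, where constant coordinates contribute nothing. To see this, contract the segment toward the barycenter and use dominated convergence.

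\emph{Curvature.} The hypersurface $\sum_ih^{-1}(s_i)=1$ has normal $(p_i^{1-a})_i$. Its second fundamental form is
\[
y\longmapsto\frac{1-\beta}{2}\Bigl(\sum_ip_i^{1-\beta}\Bigr)^{-1/2}\sum_ip_i^{-\beta}y_i^2.
\]
At the barycenter, the Gauss equation gives sectional curvature $(1-\beta)^2n^\beta/4$. For $0<\beta<1$, all principal curvatures are at least $(1-\beta)/(2\sqrt n)$. As $p_1\to0$, there are unit tangent vectors with $y_1\to1$, so the largest principal curvature diverges. For $n\ge3$ the sectional curvature is therefore unbounded.

\emph{A neighbourhood of a vertex.} Let $\beta<1$ and $n=m+1$. For $y\in(0,\infty)^m$ and small $\eta>0$, put $p^\eta(y)=(\eta y,\,1-\eta\sum_iy_i)$. Zero entries of $y$ are allowed if $\beta>-1$. We claim that
\begin{equation}\label{eq:corner}
\eta^{-a}d\bigl(p^\eta(y),p^\eta(y')\bigr)-\|h(y)-h(y')\|_2\longrightarrow0\qquad(\eta\downarrow0),
\end{equation}
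uniformly for bounded $y,y'$. The difference is nonnegative by \eqref{eq:chord}. For an upper bound, move $h(y)$ to $h(y')$ along a straight line. Each $y_i$ is then monotone, and the last coordinate stays above $1/2$. So the last coordinate adds at most $C\eta\|y-y'\|_1$ to the length, with $C$ depending only on $\beta$. This is $o(\eta^a)$ because $a<1$. Zero entries follow by continuity.

\emph{Segments to the vertices.} Let $u_k$ be the uniform distribution on the first $k\ge2$ categories, so that $u_n$ is the barycenter. Parametrize the segment from $u_k$ to $e_j$ by its $j$-th coordinate $t$. For $\beta>0$ its length is
\begin{equation}\label{eq:segments}
\int_{1/k}^1w_{k-1}(t)\,dt\quad(j\le k),\qquad\int_0^1w_k(t)\,dt\quad(j>k),
\end{equation}
where $w_l(t)=\bigl(t^{\beta-1}+l^{-\beta}(1-t)^{\beta-1}\bigr)^{1/2}$.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use the notation of Appendix~\ref{app:chart}, with $1/2<a<1$. Let $n=m+1\ge3$ and $F=\delta_{e_n}$, and note that $e_n=p^\eta(0)$. Take the moment surface
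\[
M_\eta=\{q:q_n=1-m\eta\}=\Bigl\{p^\eta(y):y\ge0,\ \sum_iy_i=m\Bigr\}.
\]
By uniqueness and permutation symmetry, $T(F)=p^\eta(\one)$. For $q=p^\eta(y)\in M_\eta$, \eqref{eq:corner} and the definition of $D_{\psi_\beta}$ give
\begin{align}
\eta^{-2a}\bigl(R_F(q)-R_F(T(F))\bigr)&\longrightarrow a^{-2}\sum_i(y_i^{2a}-1),\label{eq:lim1}\\
\eta^{-2a}D_{\psi_\beta}[q:T(F)]&=\frac1{\beta(1+\beta)}\sum_i(y_i^{2a}-1),\label{eq:lim2}\\
\eta^{-2a}d(q,T(F))^2&\longrightarrow a^{-2}\sum_i(y_i^a-1)^2.\label{eq:lim3}
\end{align}

(a) Take $m=2$ and $y\ne\one$. The ratio of \eqref{eq:lim1} to \eqref{eq:lim2} is $\beta(1+\beta)/a^2=c_\beta$. So $c_\beta$ cannot be increased.

Next take $G=\delta_{p^\eta(y')}$, where $h(y')=h(\one)+(1,-1)$. This is possible since $h(1)=1/a>1$. Write $y=(1+u,1-u)$ with $|u|\le1$. For fixed $\varepsilon$, the risk of $(1-\varepsilon)F+\varepsilon G$, multiplied by $\eta^{-2a}$, converges uniformly in $u$ to a constant plus
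\[
\Phi_\varepsilon(u)=\|h(y)\|_2^2-2\varepsilon\,h(y)\cdot h(y').
\]
This function is strictly convex, because $h^2$ is strictly convex and $h$ is concave. The fits therefore converge, in the coordinate $u$, to its unique minimizer $u_\varepsilon$.

We have $\Phi_0''(0)=4\beta/a$ and $\Phi_\varepsilon'(0)=-4\varepsilon$. The implicit function theorem gives $u_\varepsilon=(a/\beta)\varepsilon+o(\varepsilon)$, and $a/\beta=A_\beta$. In the limit $\eta\downarrow0$, the rescaled displacement of the fit is thus $\sqrt2A_\beta\varepsilon+o(\varepsilon)$. The rescaled distance from $T(F)$ to the contaminating point is $\sqrt2$. Letting $\varepsilon\downarrow0$ shows that $A_\beta$ cannot be decreased.

(b) Take $y=(0,\frac m{m-1},\dots,\frac m{m-1})$. As $m\to\infty$,
\[
\sum_i(y_i^{2a}-1)=m\Bigl(\bigl(\tfrac m{m-1}\bigr)^\beta-1\Bigr)\longrightarrow\beta,\qquad
\sum_i(y_i^a-1)^2\longrightarrow1.
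\]
By \eqref{eq:lim1} and \eqref{eq:lim3}, $c\le\beta$. The reverse inequality is \eqref{eq:pyth}.

(c) Only the upper bound needs proof. Let $k=\lceil\beta^{-2}\rceil\ge2$ and $n=2k$, and let $F$ be uniform on the vertices. Then $T(F)=u_n$ by symmetry. Put $\ell_l=\int_0^1w_l\,dt$. Since $w_l(t)\le(t(1-t))^{-1/2}$, we have $\ell_l\le\pi$. By \eqref{eq:segments} and $n/(k-1)\le4$,
\[
R_F(u_k)\le\ell_{k-1}^2\le4^\beta\ell_n^2\le\ell_n^2+3\pi^2\beta.
\]

Consider a path from $u_n$ to an interior point of the segment $[u_n,e_1]$. Its average over the permutations fixing the first category lies on the line through $u_n$ and $e_1$. By convexity, the average has no greater energy. So the segment is minimizing, and passing to its endpoint gives
\[
d(u_n,e_1)=\int_{1/n}^1w_{n-1}\,dt\ge\ell_n-2\arcsin(n^{-1/2})\ge\ell_n-\pi\beta.
\]
Using $d^2\ge2\ell_nd-\ell_n^2$, we get $R_F(u_n)\ge\ell_n^2-2\pi^2\beta$. The excess risk of $u_k$ is therefore at most $5\pi^2\beta$.

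Finally, $n\le4\beta^{-2}$ gives $n^\beta\le4e^{2/e}<9$. By \eqref{eq:chord}, $d(u_k,u_n)^2\ge k\,n^{-2a}=n^{-\beta}/2\ge1/18$. Hence $c\le90\pi^2\beta$. \qed

\section{Proofs for the applications}

\subsection{Proof of Theorem~\ref{thm:range}}\label{app:range}

For $0<\beta\le1$, statement (b) follows from Theorem~\ref{thm:main}. For $\beta=0$ we have $d(q,x)^2=4\arccos^2\bigl(\sum_i\sqrt{q_ix_i}\bigr)$. The derivative of $\arccos^2$ at $\cos\theta$ is $-2\theta/\sin\theta$, so $\arccos^2$ is convex and strictly decreasing on $[0,1]$. For interior $x$, the inner sum is strictly concave on the closed simplex. The loss is therefore strictly convex, which gives (b). Clearly (b) implies (c) and (d).

It remains to refute (c) and (d) for $\beta\notin[0,1]$. In each case the sample and the model are invariant under a group of permutations with a single fixed point in the model. A unique fit would be that point, so it suffices to show that this point is not a minimizer.

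\medskip
\emph{Failure of (c) for $\beta<0$.} Here $a<1/2$. Take $M_\eta=\{q_3=1-2\eta\}$ and the observation $p^\eta(b,b)$, with $0<b<1$. The function $f(y)=(h(y)-h(b))^2$ satisfies
\[
\tfrac12f''(1)=1-(1-a)\int_b^1y^{a-1}\,dy.
\]
As $b\downarrow0$, the integral tends to $1/a>1/(1-a)$ if $a>0$, and to $\infty$ otherwise. So we can fix $b$ and then $u\in(0,1)$ such that $f(1+u)+f(1-u)<2f(1)$. By \eqref{eq:corner}, for small $\eta$ the point $p^\eta(1+u,1-u)$ is closer to the observation than the symmetric point $p^\eta(1,1)$.

\medskip
\emph{Failure of (c) for $\beta>1$.} Take the same model with $\eta<1/6$, and the observation $u_3$. Suppose that $q=(\eta,\eta,1-2\eta)$ is a nearest point of $M_\eta$. The completion is a compact length space, so there is a shortest path from $q$ to $u_3$. As long as it is interior, it is a Riemannian geodesic. By the first variation formula it leaves $q$ orthogonally to $M_\eta$, that is, tangentially to the line $p_1=p_2$. This line is the fixed set of an isometry, hence a geodesic, and the path follows it. The path cannot set off toward $e_3$, since it would then meet $M_\eta$ again at a point closer to $u_3$. So it is the segment from $q$ to $u_3$.

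Parametrize this segment at constant speed as $\gamma=(P,P,1-2P)$, with $P(0)=1/3$ and $P(1)=\eta$. Its squared speed is $\dot P^2\bigl(2P^{\beta-1}+4(1-2P)^{\beta-1}\bigr)$. Hence $|\dot P|$ lies between two positive constants that do not depend on $\eta$. Let $E(s)$ be the energy of
\[
t\longmapsto\gamma(t)+s\,t\,P(t)^{1-\beta}(1,-1,0).
\]
For small $s$ this is an interior path from $u_3$ to $M_\eta$. The function $E$ is even, and $E(0)=d(q,u_3)^2$. For scalars,
\[
\frac{d^2}{ds^2}\Big|_{s=0}(v+sw)^2(p+sz)^{\beta-1}
=2p^{\beta-1}\Bigl(w+(\beta-1)\frac{zv}{p}\Bigr)^2-\beta(\beta-1)p^{\beta-3}z^2v^2.
\]
Applying this to the first two coordinates gives
\[
E''(0)=4\int_0^1P^{1-\beta}\,dt-2\beta(\beta-1)\int_0^1t^2P^{-1-\beta}\dot P^2\,dt.
\]
The first integral is at most $\eta^{1-\beta}$. The final time interval on which $P\le2\eta$ has length comparable to $\eta$, so the second integral is at least a positive constant times $\eta^{-\beta}$. Thus $E''(0)<0$ for small $\eta$. Then $E(s)<E(0)$ for small $s\ne0$, which contradicts the choice of $q$.

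\medskip
\emph{Failure of (d) for $\beta<0$.} Take the sample $x_j=(e_j+u_n)/2$, $j=1,\dots,n$. By \eqref{eq:chord},
\[
d(u_n,x_j)\ge\sqrt{n-1}\;n^{-a}\int_{1/2}^1y^{a-1}\,dy,
\]
whereas
\[
d(x_1,x_j)\le2\int_{1/(2n)}^1y^{a-1}\,dy\le2\max\{1,(2n)^{-a}\}\log(2n).
\]
Since $a<1/2$, the second bound is $o(n^{1/2-a})$. For large $n$, the point $x_1$ has smaller risk than $u_n$.

\medskip
\emph{Failure of (d) for $\beta>1$.} Here $a>1$. Let $F$ be uniform on the vertices. By \eqref{eq:chord}, $a\,d(u_n,e_j)\ge1-n^{-a}$, so
\[
a^2R_F(u_n)\ge1-2n^{-a}.
\]
Let $n=2k$ and $\zeta=(k-1)^{-\beta/2}=O(n^{1/2-a})$. For $l\in\{k-1,k\}$ we have $0\le w_l(t)-t^{a-1}\le\min\{\zeta,\zeta^2t^{1-a}\}$. Therefore
\[
\int_0^1\bigl(w_l(t)-t^{a-1}\bigr)\,dt\le\frac\zeta n+\zeta^2n^{a-1}\int_{1/n}^1(nt)^{1-a}\,dt=o(n^{-a}),
\]
because the last integral tends to zero by dominated convergence. By \eqref{eq:segments}, $a\,d(u_k,e_j)$ is at most $1-k^{-a}+o(n^{-a})$ for $j\le k$, and at most $1+o(n^{-a})$ for $j>k$. Hence
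\[
a^2R_F(u_k)\le1-k^{-a}+o(n^{-a})=1-2^an^{-a}+o(n^{-a}).
\]
Since $2^a>2$, we get $R_F(u_k)<R_F(u_n)$ for large $n$. By continuity of $d$, the strict inequality persists for the interior sample $(1-\eta)e_j+\eta u_n$, $j=1,\dots,n$, when $\eta$ is small. \qed

\subsection{Proof of Proposition~\ref{prop:fr}}\label{app:fr}

Let $q$ be the fit, $\theta=d(q,X)/2\in[0,\pi/2)$, and $U$ the unit direction from $q$ to $X$. The standard formulas on the sphere are \cite[\S3.6.3]{navas}
\[
\IF(x)=2H^{-1}\log_q(x),\qquad
H=2\,\E_F\bigl[UU^\top+\theta\cot\theta\,(I-UU^\top)\bigr].
\]
Put $\lambda=\E_F[\theta\cot\theta]$. Since $\theta\cot\theta\le1$, we have $H\succeq2\lambda I$.

In square-root coordinates, stationarity reads $\E_F[(\theta/\sin\theta)\sqrt{X_i}]=\lambda\sqrt{q_i}$ for all $i$. Sum over $i$, and use $\sum_i\sqrt{X_i}\ge1$ and $\sum_i\sqrt{q_i}\le\sqrt n$. This gives $\sqrt n\,\lambda\ge\E_F[\theta/\sin\theta]$. Adding $\lambda$ to both sides,
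\[
(\sqrt n+1)\lambda\ge\E_F\bigl[\theta\cot(\theta/2)\bigr]\ge\pi/2.
\]
Hence $\|\IF(x)\|_g\le\pi/\lambda\le2\sqrt n+2$.

For the lower bound, let $F$ be uniform on the vertices. Its risk $\frac4n\sum_i\arccos^2\sqrt{q_i}$ is symmetric and strictly convex, so the fit is $u_n$. There $\theta\ge\pi/4$, $\cot\theta=(n-1)^{-1/2}$ and $\E_FUU^\top=I/(n-1)$. Therefore
\[
\|\IF(e_1)\|_g\ge\frac{2\theta}{\theta(n-1)^{-1/2}+(n-1)^{-1}}\ge2\sqrt{n-1}-\frac2\theta\ge2\sqrt{n-1}-3,
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:sqrt}}\label{app:sqrt}

In the chart $s_i=p_i^{1/4}$ of \cite{navas}, the metric \eqref{eq:sqrt} is
\[
\frac{4\|ds\|^2}{\|s\|^2}=4\bigl(dr^2+\|d\omega\|^2\bigr),\qquad r=\log\|s\|,\quad\omega=s/\|s\|,
\]
and it extends smoothly across the boundary. At the barycenter $r=\frac14\log n$, and at a vertex $r=0$. The angle between the corresponding values of $\omega$ is $\arccos(n^{-1/2})$. For $n\ge30$ this gives
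\[
d(u_n,e_j)^2\ge\tfrac14\log^2n+4\arccos^2(n^{-1/2})>\tfrac14(3.4)^2+4(1.38)^2>10.5.
\]

Along the edge from $e_1$ to $e_2$ we have $\omega=(\cos\theta,\sin\theta,0,\dots,0)$, with $0\le\theta\le\pi/2$. Also $r=-\frac14\log\frac{3+\cos4\theta}{4}$, so $r'=\sin4\theta/(3+\cos4\theta)$. By Cauchy-Schwarz and an integration by parts,
\[
d(e_1,e_2)^2\le\pi^2\Bigl(1+\frac1{2\pi}\int_0^{2\pi}\frac{\sin^2u}{(3+\cos u)^2}\,du\Bigr)
=\frac{\pi^2}{2\pi}\int_0^{2\pi}\frac{3\,du}{3+\cos u}=\frac{3\pi^2}{\sqrt8}<10.5.
\]
So, for the sample $e_1,\dots,e_n$, the vertex $e_1$ has smaller risk than the barycenter. A fit exists by compactness. It is not the barycenter, so some permutation maps it to a different fit. The strict inequality, and with it the conclusion, persists for the interior sample $(1-\eta)e_j+\eta u_n$ with small $\eta$. \qed

\end{document}
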